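# ON THE UNIVERSALITY OF THE CYCLIC PERCEPTRON PROCEDURE FOR INSOLUBLE SYSTEMS OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The perceptron error-correction procedure is studied with its patterns presented in a fixed cyclic order. Every piecewise translation of a bounded polyhedral set with interior in $E_n$ is shown to be the effect of one pass through some list of patterns in $E_n$, with every initial vector eventually drawn into the set. For patterns with entries in $\mathbb Z[\sqrt2]$ it is undecidable whether the procedure cycles. From the zero vector this holds in the plane with two irrational entries, and both numbers are least possible. In three dimensions it holds even for lists known to cycle either from every initial vector or from none. The limiting frequency of errors on a pattern can be an uncomputable number.

**1. Introduction.** Let $F=(\phi_1,\dots,\phi_m)$ be a list of distinct nonzero vectors, called *patterns*, in Euclidean $n$-space $E_n$. The perceptron procedure looks for a vector $w$ with

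$$(1)\qquad w\cdot\phi_j>0,\qquad j=1,\dots,m.$$

It keeps a vector $A$, initially an arbitrary $A_1$. When a pattern $\phi$ is presented,

$$(2)\qquad A\ \text{ is replaced by }\ A+\phi\quad\text{if }A\cdot\phi\le 0,$$

and $\phi$ is then said to be *used*. Otherwise $A$ is left alone.

Except in §8, the patterns are presented in the order $\phi_1,\dots,\phi_m$, over and over. One pass through the list is a *sweep*, and $S_F(A)$ is the result of a sweep begun at $A$. The whole sequence of vectors is the *run* from $A_1$. The run *cycles* if it contains only finitely many distinct vectors, or equivalently if it is eventually periodic.

If (1) is soluble, every run becomes constant. Block and Levin [2], completing work of Efron and of Minsky and Papert [14], proved that in any case $\|A\|\le\|A_1\|+M$ throughout the run, with $M$ depending only on $F$. Our subject is what a run can do inside this ball.

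We write $e_1,\dots,e_n$ for the coordinate vectors, $\{t\}$ for the fractional part of $t$, and $\langle t\rangle$ for the distance from $t$ to the nearest integer.

**2. Decidable cases.** If the patterns are rational, a run lies in a bounded part of a translated lattice, and so it cycles [2], [14]. For this reason the boundedness theorem is commonly called the perceptron cycling theorem. When irrational entries are confined to one coordinate, cycling can still be decided.

THEOREM 1. *Let $\alpha$ be a real algebraic irrational. There is an algorithm which decides whether the run from $0$ cycles, for lists whose first coordinates lie in $\mathbb Z+\mathbb Z\alpha$ and whose other coordinates are integers.*

For lists with entries in $\mathbb Z[\sqrt2]$, this covers the case $n=1$ and the case of a single irrational entry.

We use two known results. By [8, Corollary 3], a run from $0$ stays in the ball of radius $b(2/\delta)^{n-1}$. Here $b$ is the greatest length of a pattern, and $\delta$ is the least nonzero distance from a normalized pattern to a subspace spanned by patterns.

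The second result is Semenov's theorem [17], [16]. Let $W$ be a computable infinite word over a finite alphabet. Suppose that for each finite word one can compute an $L$ such that the finite word either occurs in every segment of $W$ of length $L$, or does not occur after position $L$. Then the monadic second-order theory of $(\mathbb N,<,W)$ is decidable.

PROOF. Each vector of the run is uniquely of the form $a+\{k\alpha\}e_1$ with $a\in\mathbb Z^n$ and $k\in\mathbb Z$. Let $s$ be the pair consisting of $a$ and the current position in the list. By the first result, $s$ stays in a computable finite set $\Sigma$. By (2), we can compute a finite partition of $[0,1)$ into points and intervals, with algebraic endpoints, such that $s$ and the cell of $\{k\alpha\}$ determine the next $s$ and the change in $k$.

For $k\ge0$, let $W_k$ record the cells of $\{k\alpha\}$ and $\{-k\alpha\}$. The run cycles if and only if some finite subset of $\Sigma\times\mathbb Z$ contains the initial pair and is closed under the transitions. The changes in $k$ are bounded, and a subset of $\mathbb Z$ can be represented by two subsets of $\mathbb N$. Hence this condition is a monadic second-order sentence about $W$.

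A given finite word begins at position $k$ of $W$ exactly when $\{k\alpha\}$ lies in a computable finite union of points and intervals with algebraic endpoints. If the union contains an interval, we can compute how many consecutive multiples of $\alpha$ suffice to meet it. Otherwise it is a finite set. For each of its points $\xi$, the equation $\xi=k\alpha-l$ has at most one solution in integers, which is found by linear algebra in $\mathbb Q(\alpha,\xi)$. Thus Semenov's theorem applies, and the proof is complete.

**3. General case.** Block and Levin asked for an effective estimate of $M$. Amaldi and Hauser [1] supplied one, and further estimates appear in [8] and [9]. Less is known about the motion itself. The map $S_F$ translates each of finitely many polyhedral pieces. Maps of this kind have zero topological entropy [5], and Chen and Welling [7] describe the weakly chaotic behavior of the related herding algorithm. One might expect the perceptron maps to form a special subclass, since in (2) the same vector serves as both test and correction.

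The purpose of this paper is to show that they do not. Every piecewise translation of a bounded polyhedral set with interior occurs, in its own dimension, as the eventual motion of all runs of some list (Theorem 2). This is a converse to the boundedness theorem.

We then show that one irrational number, appearing in a few entries, turns the finite-state process of §2 into a universal computer. From the zero vector, two dimensions and two irrational entries suffice (Theorem 3). Theorem 1 shows that neither number can be lowered over $\mathbb Z[\sqrt2]$. In three dimensions the computation starts by itself from every initial vector (Theorem 4). Finally, we determine the limiting error frequencies possible for runs from $0$ over $\mathbb Z[\sqrt2]$ (Theorem 5).

The closest earlier result known to us is that of Chatziafratis, Roughgarden and Wang [6], who simulate polynomial-space computations by online gradient descent for soft-margin support vector machines. Moore [15] and Koiran, Cosnard and Garzon [12] simulate Turing machines by piecewise affine maps of bounded sets. Their maps shift digits by expanding and contracting, which a translation cannot do. We take the coding of counters by prime powers from Minsky [13]. The problem of controlling a machine from arbitrary configurations goes back to Hooper [10], and the exclusion of unwanted periodic computations is in the spirit of [3].

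**4. The fundamental lemma.** A *half-space* is a set $H=\{x:\tau\cdot(x-p)\le0\}$ with $\tau\ne0$. It is *integral* if $\tau$ and $p$ can be taken in $\mathbb Z^n$. A *polyhedral set* is a finite Boolean combination of half-spaces. Congruences between vectors are modulo $\mathbb Z^n$.

DEFINITION. A map $T$ from a set $Y\subset E_n$ into $E_n$ is a *piecewise translation* if there are half-spaces $H_1,\dots,H_k$, $k\ge1$, such that $T(x)-x$ depends only on which of them contain $x$. It is *integral with shifts* $v_1,\dots,v_r$ if the $H_i$ are integral, the vectors $v_0=0,v_1,\dots,v_r$ are pairwise incongruent, and every $T(x)-x$ is congruent to one of them.

LEMMA 1. *If $T$ is a piecewise translation on a bounded set $Y\subset E_n$, there is a list $F$ in $E_n$ with $S_F=T$ on $Y$. If $T$ is integral with shifts $v_1,\dots,v_r$, then $F$ can be made to consist of integer vectors and of $r$ patterns $\psi_j\equiv v_j$, where $\psi_j$ is used in the sweep from $x\in Y$ exactly when $T(x)-x\equiv v_j$.*

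Two preliminary results are needed. Call a map a *cut* if it adds a fixed vector to the points of a half-space and fixes all other points. On a bounded set, a plain translation is a cut.

LEMMA 2. *A piecewise translation $T$ on a bounded set $Y$ is a composition of cuts. If $T$ is integral with shifts $v_1,\dots,v_r$, the half-spaces can be taken integral, and all the vectors integer except for one congruent to each $v_j$. That cut acts on the image of $x$ exactly when $T(x)-x\equiv v_j$.*

PROOF. Write $H_i=\{x:\tau_i\cdot(x-p_i)\le0\}$. Choose $u\in2\mathbb Z^n$ such that

$$(3)\qquad |\tau_i\cdot u|>2\,|\tau_i\cdot(x-p_i)|\qquad\text{for all } i \text{ and all } x\in Y.$$

Suppose that cuts have carried each $x\in Y$ to $x+\ell(x)u$, where the integer *label* $\ell(x)$ encodes which of $H_1,\dots,H_{i-1}$ contain $x$. Initially all labels are $0$. Changing the signs of $u$ and of the labels if necessary, we may assume $\tau_i\cdot u>0$.

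Take the old labels $\ell$ in increasing order. For each one, choose two fresh labels $\ell',\ell''$ greater than all the old labels. Apply the cut with half-space $H_i+\ell u$ and vector $(\ell'-\ell)u$. Then apply the cut with half-space $H_i+(\ell+\frac12)u$ and vector $(\ell''-\ell)u$.

At this moment no label smaller than $\ell$ remains, and by (3) neither cut moves a point with a larger label. The first cut moves the points of label $\ell$ with $x\in H_i$. The second moves the remaining points of label $\ell$. Hence the new labels also encode membership in $H_i$. After $H_k$ has been treated, the label determines $T(x)-x$.

Given any vectors $t_\ell$, we can now *unload* the labels, sending $x+\ell u$ to $x+t_\ell$. For each $\ell$ in increasing order, apply the cut with half-space $H_k+(\ell+\frac12)u$ and vector $t_\ell+(L-\ell)u$. Here $L$ is an integer so large that a point once moved lies in none of these half-spaces. Then translate by $-Lu$. The choice $t_{\ell(x)}=T(x)-x$ proves the first assertion.

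In the integral case, let $T(x)-x\equiv v_{j(x)}$ and put $x'=T(x)-v_{j(x)}$. Choose a positive integer multiple $u'$ of $u$ which satisfies (3) on the bounded set of all points $x'$. Unload once, with integer vectors, so as to reach $x'+j(x)u'$. Unload again, with $u'$ in place of $u$, labels $j$, and $t_j=v_j$. Each $v_j$ then enters exactly one cut, which proves the lemma.

LEMMA 3. *Let $Y$ be bounded, let $\tau\ne0$, and let $v,z\in E_n$. For all large $\lambda$, a sweep through*

$$(4)\qquad 2\lambda\tau,\qquad-\lambda\tau,\qquad-2\lambda\tau+v,\qquad\lambda\tau+z$$

*carries $x\in Y$ to $x+z+v$ if $\tau\cdot x\le0$, and to $x+z$ otherwise. The third pattern is used exactly in the former case.*

PROOF. The first pattern is used exactly when $\tau\cdot x\le0$. In either case the resulting vector has positive inner product with $\tau$, so the second pattern is used. We are now at $x+\lambda\tau$ in the former case and at $x-\lambda\tau$ in the latter. Uniformly on $Y$,

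$$(x\pm\lambda\tau)\cdot(-2\lambda\tau+v)=\mp2\lambda^2\|\tau\|^2+O(\lambda).$$

Thus the third pattern is used exactly in the former case, and we reach $x+v-\lambda\tau$ or $x-\lambda\tau$ respectively. Both have inner product $-\lambda^2\|\tau\|^2+O(\lambda)$ with the fourth pattern, which is therefore used. This proves Lemma 3.

We can now prove Lemma 1. The cut with half-space $\tau\cdot(x-p)\le0$ and vector $v$ is effected by two blocks (4). In the first, $(v,z)$ is replaced by $(0,-p)$; in the second, $z=p$. Do this for each cut of Lemma 2 in turn, noting that the successive images of $Y$ are bounded. Each $\lambda$ may be any sufficiently large integer, so the patterns can be kept distinct and nonzero. The assertions about the integral case follow from those of Lemmas 2 and 3.

**5. Realization Theorem.** It remains to bring an arbitrary initial vector into the set on which Lemma 1 operates.

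THEOREM 2. *Let $X\subset E_n$ be a bounded polyhedral set with nonempty interior, and let $T:X\to X$ be a piecewise translation. There is a list $F$ in $E_n$, with (1) insoluble and $\phi_1$ a positive multiple of $e_1$, such that*

(i) *$S_F=T$ on $X$;*

(ii) *for every $A_1\in E_n$, the vector $S_F^{\,t}(A_1)$ lies in $X$ for all large $t$.*

*If $T$ is integral with shifts $v_1,\dots,v_r$, and $X$ is defined by integral half-spaces and contains a unit cube of the integer lattice, then $F$ can be given the further properties in Lemma 1, for sweeps from $X$.*

PROOF. Choose a positive integer $h$ and $z\in\mathbb Z^n$ with $X+z\subset C=[-h,0]^n$. The list has three parts.

The first part is a block (4) with $\tau=e_1$ and $v=0$, which translates $X$ by $z$.

The third part is furnished by Lemma 1 for a piecewise translation $T':C\to X$. On $X+z$ we put $T'(x)=T(x-z)$. The rest of $C$ is divided by a fine grid, and each piece is translated into $X$. In the integral case we use the unit grid and integer translations.

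In these two parts we choose each $\lambda$ so that no pattern repeats an earlier one or has the form $\pm2^jhe_i$, $j\ge0$. This is possible, since only $O(\log\Lambda)$ of the integers up to $\Lambda$ are excluded at each choice. Let $D$ be the sum of the lengths of the patterns in the two parts, and choose $J$ with $2^Jh\ge D+h$.

The second part has one block for each coordinate $i$. It consists of the pairs $ge_i,\,-ge_i$ for $g=2^Jh,\dots,2h,h$, in this order. Such a pair acts on the $i$th coordinate $t$ by

$$t\mapsto t+g\quad(t<-g),\qquad t\mapsto t\quad(-g\le t\le0),\qquad t\mapsto t-g\quad(t>0).$$

The second part therefore fixes $C$ pointwise, which gives (i). It contains opposite patterns, so (1) is insoluble.

A pair maps $[-2g,g]$ into $[-g,0]$, and for any other $t$ it reduces $|t|$ by $g$. Once one pair ends in its interval $[-g,0]$, so do all later pairs of the block. Hence the block either ends in $[-h,0]$ or reduces $|t|$ by at least $2^Jh$. The former always happens when $|t|\le2^Jh$.

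Between two passes through the block, $t$ changes by at most $D$. Since $2^Jh\ge D+h$, the block ends in $[-h,0]$ in all sufficiently late sweeps. This holds for every coordinate. The second part then ends in $C$, and the sweep ends in $X$. This completes the proof.

**6. Undecidability Theorems.** Fix an irrational $\alpha$ with $0<\alpha<1$.

DEFINITION. A *dial automaton* has finitely many states, numbered by integers, and $n$ dials, whose position is a point $x\in[0,1)^n$. At each step it reads its state and the signs ($-$, $0$ or $+$) of finitely many fixed forms $\tau\cdot(x-p)$ with $\tau,p\in\mathbb Z^n$. These determine a new state and a *move* $v\in\{-\alpha,0,\alpha\}^n$. The new position is $x+v$ modulo $1$.

Let $X$ be the union of the disjoint cubes $5qe_1+[-2,2]^n$, one for each state $q$. The point $5qe_1+z$ stands for state $q$ and position $\{z\}$. If the automaton then chooses state $q'$ and move $v$, put

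$$(5)\qquad T(5qe_1+z)=5q'e_1+\{z\}+v.$$

This is an integral piecewise translation of $X$ whose shifts are the nonzero moves. We call the list given by Theorem 2 *the list of the automaton*.

In any run of this list, each sufficiently late sweep performs one step of the automaton. The run cycles exactly when the dials take finitely many positions. The list has one irrational entry, an integer $\pm\alpha$, for each nonzero entry of each available move. The estimates in §§4 and 5 need only the bound $|\alpha|<1$. Thus all the integers in the list can be computed from the table of the automaton, and do not depend on $\alpha$.

A *counter machine* has finitely many states and finitely many counters holding nonnegative integers. At each step it reads which counters are zero, changes state, and changes each counter by at most one. It *halts* if it reaches a halting state from its initial state with empty counters. In a *Minsky machine* there are two counters, and each nonhalting instruction either increases a counter, or tests a counter and decreases it if it is nonzero. Halting of Minsky machines is undecidable [13].

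Code the counters $c_1,c_2$ of a Minsky machine by an integer $N=2^{c_1}3^{c_2}5^j$, initially $1$. An increase multiplies $N$ by $2$ or $3$. A decrease multiplies it by $5/2$ or $5/3$, and a test which finds zero multiplies it by $5$. The multiplier and the next instruction are determined by the present instruction and by $N$ modulo $6$. This rule makes sense for every positive integer $N$, and always produces a larger integer.

THEOREM 3. *From a Minsky machine one can compute a list in $E_2$, with integer entries except for two of the form integer $+\,\alpha$, such that for every irrational $\alpha\in(0,1)$ the run from $0$ cycles if and only if the machine halts. In particular, cycling of the run from $0$ is undecidable for planar lists over $\mathbb Z[\sqrt2]$ with two irrational entries.*

PROOF. We use two dials and the nonzero moves $\alpha e_1$ and $\alpha e_2$. The initial state is numbered $0$, so the zero vector stands for this state with both dials at $0$. After $a$ moves of the first kind and $b$ of the second, the position is $(\{a\alpha\},\{b\alpha\})$. The state records $a$ modulo $6$.

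For coprime positive integers $p,q$, irrationality of $\alpha$ gives

$$qa=pb\quad\text{if and only if}\quad qx_1-px_2\in\mathbb Z.$$

The right side describes finitely many lines meeting the unit square, each containing an integer point. So the automaton can test this equality.

The automaton first moves to $a=b=1$. Suppose that $a=b=N$ and that the next multiplier is $p/q$, in lowest terms. It advances the first dial until $qa=pb$, and then the second until $a=b$. Since $pN/q$ is an integer greater than $N$, this ends with $a=b=pN/q$. At a halting instruction the dials stop for good. If the machine does not halt, then $a\to\infty$ and the dials take infinitely many positions. For the last assertion take $\alpha=\sqrt2-1$.

This proof depends on exact equalities, and so on the initial vector. To remove that dependence, we replace the zero of a dial by a window whose width is held on another dial.

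Call a counter machine *escaping* if every infinite computation, from any state and any contents, has unbounded counters. For $0<w\le1$, let $G(w)$ be the least integer such that any $G(w)$ consecutive terms of any sequence $\{t+j\alpha\}$ meet every arc of length $w$. It is finite because $\alpha$ is irrational.

LEMMA 4. *Let $\mathcal C$ be an escaping machine with $k$ counters. There is a dial automaton with dials $x_1,\dots,x_k,y$ whose history, from any state and position, consists after finitely many steps of an infinite sequence of stages. Each stage is a clearing followed by a trial. Let $w$, the width of the stage, be the representative of $y$ in $(0,1]$. Then:*

(a) *The clearing lasts at most $kG(w)+1$ steps.*

(b) *The trial follows the computation of $\mathcal C$ from empty counters, step for step, and ends in a halt or an overflow. An overflow can occur only when a counter reaches a value $c\ge1$ with $\langle c\alpha\rangle<w$.*

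(c) *After an overflow, $y$ advances by $\alpha$. After a halt, the next trial begins in the same state and position as the last one.*

*If $\mathcal C$ changes one counter at a time, the only nonzero moves are $\pm\alpha e_1,\dots,\pm\alpha e_k$ and $\alpha e_{k+1}$.*

PROOF. Call $[0,w)$ the *window*. The automaton can test whether $x_i$ is in it, since this means that $x_i<y$ or $y=0$. Define the *value* of dial $i$ to be the least $c\ge0$ such that $\{x_i-c\alpha\}$ is in the window. The value is less than $G(w)$, and is zero exactly when $x_i$ is in the window.

Subtracting $\alpha$ lowers a positive value by one. Adding $\alpha$ raises the value by one, unless the new position is in the window. We call that event an *overflow*. If the value should have become $c$, then two points of the window differ by $c\alpha$ modulo $1$, and so $\langle c\alpha\rangle<w$.

In its clearing state, the automaton subtracts $\alpha$ from the first dial $x_i$ outside the window. If there is none, it begins a trial in the initial state of $\mathcal C$.

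At each step of a trial, it first checks whether a dial advanced at the preceding step is now in the window. If so, it adds $\alpha$ to $y$ and enters the clearing state. If not, and $\mathcal C$ has halted, it enters the clearing state without a move. Otherwise it performs one step of $\mathcal C$ on the values.

As long as it stays out of the clearing state, the automaton follows a computation of $\mathcal C$ with counters less than $G(w)$. Since $\mathcal C$ is escaping, this cannot last forever, wherever it begins. This gives the division into stages, and (a) and (b).

If a trial halts, each dial has moved from its starting point in the window by exactly $\alpha$ times its present value. The clearing returns it to that point. This gives (c) and proves the lemma.

THEOREM 4. *From a Minsky machine one can compute a list in $E_3$, with integer entries except for five of the form integer $\pm\,\alpha$, and a member $\psi$ of the list, such that for every irrational $\alpha\in(0,1)$:*

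(i) *if the machine halts, the run from every $A_1\in E_3$ cycles and uses $\psi$ finitely often;*

(ii) *if it does not halt, no run cycles, and every run uses $\psi$ infinitely often.*

*In particular, no algorithm distinguishes these two cases for lists over $\mathbb Z[\sqrt2]$.*

PROOF. We first replace the machine by an escaping machine $\mathcal C$ with two counters, changed one at a time. It sets its first counter to $N=1$ and then repeats the following round. It empties the second counter, and halts if $N=0$ or if the current Minsky instruction is a halt. Otherwise it transfers $N$ to the second counter, finding $N$ modulo $6$ and hence the multiplier $p/q$. It then transfers the contents back, adding $p$ for every $q$ removed.

Each of these loops runs a counter down to zero. So from any configuration, $\mathcal C$ either halts or reaches the beginning of a round. From then on $N$ grows in every completed round. Thus $\mathcal C$ is escaping, and it halts exactly when the given machine does.

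Take the list of the automaton of Lemma 4, and let $\psi$ be the pattern congruent to $\alpha e_3$. In late sweeps it is used exactly at overflows.

If $\mathcal C$ does not halt, every trial overflows, and $y$ takes infinitely many values. This gives (ii).

Suppose that $\mathcal C$ halts, its counters never exceeding $B$. If every trial overflowed, the widths would be dense in $(0,1]$. One of them would be smaller than $\min_{1\le c\le B}\langle c\alpha\rangle$, contrary to (b). So some trial halts, and by (c) it is repeated forever. This gives (i).

**7. Error frequencies.** A run which does not cycle may still have limiting statistics. Let $f_t$ be the fraction of the first $t$ sweeps in which $\phi_1$ is used, that is, misclassified when presented. A real number is *limit-computable* if it is the limit of a computable sequence of rationals. Such a number need not be computable; an example is $\sum 2^{-j}$, taken over the indices $j\ge1$ of halting machines.

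THEOREM 5. *A number $\rho\in[0,1]$ is the limit of $f_t$ in the run from $0$ of some list over $\mathbb Z[\sqrt2]$, in some dimension, if and only if it is limit-computable. In that case the list can be chosen so that $f_t\to\rho$ for almost every $A_1$ and for every rational $A_1$.*

PROOF. Necessity is clear, since the $f_t$ are computable rationals.

For sufficiency we first construct an escaping machine $\mathcal C$ which does not halt, and some of whose states are called *special*. From empty counters it will have two properties: the fraction of its first $t$ steps spent in special states tends to $\rho$, and its counters at step $t$ are $O(t^{1/4})$.

Counter machines compute all recursive functions [13]. So there is one which produces, in two of its counters, a sequence of pairs $0\le p\le q$ with $q\to\infty$ and $p/q\to\rho$. The machine $\mathcal C$ works in rounds $r=1,2,\dots$. In round $r$ it empties all counters except the one holding $r$. It then simulates $r$ steps of the other machine and retains the last pair produced, or $(0,1)$ if there is none. This preparation takes $O(r^2)$ steps.

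Next it performs $r^3$ blocks. Each block has $p$ special steps, $q-p$ ordinary steps, and $O(1)$ steps of bookkeeping. To arrange this, each of $p$, $q-p$ and three copies of $r$ is kept in a pair of counters, and is passed from one to the other in alternate directions.

All counters are $O(r)$ in round $r$, and the earlier rounds have taken at least $\sum_{i<r}i^3$ steps. This gives the bound on the counters. The preparations through round $r$ take $O(r^3)$ steps in all, a block takes $O(r)$, and the special fraction $p/(q+O(1))$ of a block tends to $\rho$. This gives the required frequency. Every loop runs a counter down, and $r$ grows in each complete round, so $\mathcal C$ is escaping.

Apply Lemma 4 with $\alpha=\sqrt2-1$. Give negative numbers to the trial states in which $\mathcal C$ is special, and positive numbers to all other states. Take the list of this automaton. Since $\phi_1$ is a positive multiple of $e_1$, it is used in a late sweep exactly when the state is special.

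The partial quotients of $\alpha$ are bounded, so $\langle c\alpha\rangle\ge\kappa/c$ for some $\kappa>0$ and all $c\ge1$, and $G(w)=O(1/w)$. Let $\eta$ be the last coordinate of $A_1$. The width $w_j$ of stage $j$ is congruent to $\eta+(j+j_0)\alpha$ for a fixed integer $j_0$. Assume that

$$(6)\qquad\langle\eta+j\alpha\rangle\ge j^{-2}\qquad\text{for all large } j.$$

This holds for almost every $\eta$, by the Borel–Cantelli lemma. It also holds for a rational $\eta$ with denominator $d$, since then $\langle\eta+j\alpha\rangle\ge\langle dj\alpha\rangle/d\ge\kappa/(d^2j)$.

By (b), a trial of width $w$ continues until a counter exceeds $\kappa/w$. Its length is therefore at least a constant times $w^{-4}$. Among the stages before stage $j$ there is one of width $O(1/j)$. Hence, if sweep $t$ belongs to stage $j$, then $j=O(t^{1/4})$. By (a) and (6), the clearings up to that time have taken $O(j^3)=o(t)$ steps.

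Given $\epsilon>0$, there is a constant $K$ such that, for every $l$, the number of special steps among the first $l$ steps of $\mathcal C$ differs from $\rho l$ by at most $\epsilon l+K$. Summing over the trials, including an unfinished one, we obtain

$$|tf_t-\rho t|\le\epsilon t+O(Kj)+o(t)=\epsilon t+o(t).$$

Thus $f_t\to\rho$, and the theorem is proved.

**8. Concluding remarks.** The radius of a run from $0$ has a computable bound. By Theorem 3, the number of distinct vectors in a cycling run from $0$ has none, even for planar lists over $\mathbb Z[\sqrt2]$. Such a bound would decide halting.

Theorem 2 has content already for a single weight. With $n=1$ it yields every interval exchange, including the minimal but not uniquely ergodic examples of Keane [11], and every interval translation map, including those of infinite type found by Boshernitzan and Kornfeld [4].

The map (5) in the proof of Theorem 4 also gives a statement free of perceptrons. It is undecidable whether a piecewise translation of a finite union of cubes in $E_3$, defined over $\mathbb Z[\sqrt2]$, has a periodic point.

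Block and Levin also mention the rule which always uses a pattern maximizing $-A\cdot\phi$. Undecidability persists for it if the dimension is allowed to vary.

THEOREM 6. *Under this rule, with ties going to the earliest pattern in the list, cycling of the run from $0$ is undecidable for lists over $\mathbb Z[\sqrt2]$ with two irrational entries, in unrestricted dimension.*

PROOF. By Lemma 2, the map (5) from Theorem 3 is a composition of $k\ge2$ cuts "add $v_i$ if $\tau_i\cdot x\le\theta_i$." All their data are integers except for two entries of the $v_i$. Take orthonormal vectors $a_i,b_i$ in $E_{2k}$, with indices modulo $k$, and a large integer $K$. In $E_2\times E_1\times E_{2k}$, list first $(0,1,Ka_1)$ and then, for each $i$,

$$P_i=(\tau_i,\,-\theta_i,\,K(b_i-a_i)),\qquad N_i=(0,\,0,\,K(a_{i+1}-a_i)),\qquad Q_i=(v_i-\tau_i,\,\theta_i,\,K(a_{i+1}-b_i)).$$

At $0$ the first pattern is used. The points $x$ produced by the cuts stay in a bounded set independent of $K$. At $(x,1,Ka_i)$, the inner products with $P_i$ and $N_i$ are $-K^2+\tau_i\cdot x-\theta_i$ and $-K^2$. All others are bounded below independently of $K$. So $P_i$ is used if $\tau_i\cdot x\le\theta_i$, and $N_i$ otherwise.

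After $P_i$, the inner product with $Q_i$ is $-K^2+O(1)$ and the others are again bounded below, so $Q_i$ is used. In either case we reach $(x',1,Ka_{i+1})$, where $x'$ is the image of $x$ under the $i$th cut. The run therefore cycles exactly when that of Theorem 3 does.

The lists in this paper are specially constructed, and nothing is claimed about typical data or about random orders of presentation. It remains open whether Theorem 4 holds in the plane, and whether cycling is decidable on the line when the entries are arbitrary algebraic numbers.
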